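\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Estimation in the group action channel\\ with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a signal from $N$ uses of the group action channel when the noise law is not known. Besides Gaussian noise of level $\sigma$, each measurement carries an interference whose law is only known to lie in a class closed under independent sums and scaling. This law may be common to all measurements, vary between them, or depend on the measurement it corrupts. We prove that for large $\sigma$ consistent estimation is possible exactly when $N/\sigma^{2d}$ diverges. Here $d$ is the lowest order at which the cumulants of the signal determine its orbit modulo, respectively, the \emph{linear span}, the \emph{algebra} or the \emph{ideal} generated by the cumulants of the class. For interference weaker than the Gaussian noise, we also find the limit of the minimax mean square error when $N/\sigma^{2d}$ converges, and the exact error exponent when it diverges. Without interference, $d$ is the moment order cutoff of Abbe, Pereira and Singer. For finitely many candidate orbits the optimal exponent is then one eighth of the exponent in their lower bound, and maximum likelihood attains it.
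\end{abstract}

\begin{IEEEkeywords}
Multi-reference alignment, cryo-EM, cumulants, channel uncertainty, error exponents.
\end{IEEEkeywords}

\section{Introduction}
We want to recover a signal $x\in\R^L$ from the measurements
\begin{equation}\label{eq:model}
Y_j=PG_jx+\sigma Z_j+W_j\in\R^K,\quad j=1,\dots,N.
\end{equation}
The matrix $P$ is known, $G_j$ has a possibly unknown law $\theta$ on a compact subgroup $\Theta$ of $O(L)$, and $Z_j\sim\N(0,I_K)$ is independent of $G_j$. Without the last term, this is the \emph{group action channel} of \cite{APS}.

The \emph{interference} $W_j$ is the part of the noise whose law we do not know. Given $G_j$, $Z_j$ and a hidden state $\omega_j$, it is drawn from a law $\nu_{\omega_j}$ in a known class $\W$, such as the centered laws with independent entries. The tuples $(G_j,Z_j,\omega_j,W_j)$ are i.i.d. We consider three regimes, modeled on compound and arbitrarily varying channels \cite{LN}:
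\begin{itemize}
\item \emph{fixed}: the state is constant;
\item \emph{varying}: $\omega_j$ is independent of $(G_j,Z_j)$;
\item \emph{dependent}: $\omega_j$ may depend on $(G_j,Z_j)$ in any way.
\end{itemize}
Our aim is to find how fast $N$ must grow with $\sigma$ for the orbit of $x$ to be recoverable, and how small the error can then be made.

The channel describes multi-reference alignment (MRA), where $\Theta$ consists of the cyclic shifts and $P=I$, and cryo-electron microscopy (cryo-EM), where $\Theta$ acts by rotations and $P$ is a tomographic projection. With known Gaussian noise, a generic MRA signal requires $\omega(\sigma^6)$ samples if $\theta$ is uniform \cite{BNR,PWBRS} and $\omega(\sigma^4)$ if it is aperiodic \cite{ABLPSS}. In general the threshold is $\sigma^{2\bar d}$, where the \emph{moment order cutoff} $\bar d$ is the number of moments of $PGx$ needed to determine the orbit \cite{APS,BBKNPW}. The main theorem of \cite{APS} bounds from below the mean square error (MSE) of asymptotically unbiased estimators, and states that the maximum likelihood estimator (MLE) is consistent above the threshold. Expansions of the likelihood and of divergences in terms of moments are developed in \cite{KB,FLSWX,CN}, and the efficiency of moment estimators in \cite{BBE1}.

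The closest recent work is \cite{BBE2}. It treats regular weak-signal models with a compact finite-dimensional parameter set, including additive non-Gaussian noise of known law. Under a stability condition, it finds the sample complexity at fixed accuracy and confidence $1-\delta$ to be of order $\sigma^{2\bar d}\log(1/\delta)$, up to model-dependent constants. The analysis expands the likelihood around a known law of pure noise. In \eqref{eq:model} that law ranges over a set which may be infinite-dimensional, and this can change the power of $\sigma$.

Using cumulants to cancel Gaussian or symmetric noise is classical \cite{Mendel}. Finite Gaussian mixtures with an unknown common variance or covariance are treated in \cite{WY,AAR}, and deconvolution with unknown independent noise components in \cite{GLL}. Our contribution is the exact threshold for every channel and every noise class in the three regimes, together with sharp constants.

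\section{The Main Result}

Let $\A$ be a closed set of parameters $a=(x,\theta)$, with the weak topology on $\theta$. It may be the set of all such pairs. Errors are measured by the distance between orbits,
\[
\rho(z,x)=\min_{g\in\Theta}\|gz-x\|,\qquad \MSE=\E[\rho(\widehat X,x)^2].
\]
Estimators may be randomized.

Symmetric tensors carry the entrywise inner product. We identify a symmetric tensor $T$ of order $n$ with the form $\ip{T}{t^{\otimes n}}$ in the variables $t=(t_1,\dots,t_K)$. The cumulant tensors $\kappa_n(S)$ of a random vector $S$, or of its law, are defined by the formal series
\[
\Phi_S(t)=\sum_{n\ge0}\frac{\E\ip{t}{S}^n}{n!},\qquad
\log\Phi_S=\sum_{n\ge1}\frac{\kappa_n(S)}{n!}.
\]

\begin{defn}
A \emph{noise class} is a nonempty set $\W$ of laws on $\R^K$, with finite moments of all orders, that is closed under convolution and under the dilations $w\mapsto cw$, $c\ge0$. Its \emph{hidden space} $V\subset\R[t]$ is generated by the forms $\kappa_n(\nu)$, for $\nu\in\W$ and $n\ge1$,
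\begin{itemize}
\item as a linear space, in the fixed regime;
\item as an algebra without unit, in the varying regime;
\item as an ideal, in the dependent regime.
\end{itemize}
\end{defn}

Let $V_n$ be the degree $n$ part of $V$, and $\Pi_n$ the orthogonal projection onto $V_n^\perp$.

\begin{defn}
The \emph{visible cumulants} of $a=(x,\theta)$ are
\[
C^n_a=\Pi_n\kappa_n(PGx),\qquad G\sim\theta.
\]
Put $d_{a,\tilde a}=\inf\{n:C^n_a\ne C^n_{\tilde a}\}$. The \emph{cumulant order cutoff} is
\[
d_V(a)=\sup\{d_{a,\tilde a}:\tilde a\in\A,\ \rho(\tilde x,x)>0\}.
\]
\end{defn}

If $\W=\{\delta_0\}$, then $V=0$ and $d_V(a)=\bar d$. Indeed, moments and cumulants first differ at the same order, and by the same tensor.

Two quantities give the sharp constants. Fix $d\ge1$, and call a finite nonempty set $F\subset\A$ \emph{confusable} if $C^1_a,\dots,C^{d-1}_a$ are constant on it. For a prior $\pi$ on $\A$, let $B_\lambda(\pi)$ be the least average MSE for estimating $x$ from the single observation
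\begin{equation}\label{eq:shift}
C^d_a+\sqrt{d!/\lambda}\;\zeta,\qquad a\sim\pi,
\end{equation}
where $\zeta$ is an independent standard Gaussian vector in $V_d^\perp$. Set
\[
R_d(\lambda)=\sup\{B_\lambda(\pi):\pi\text{ has confusable support}\}.
\]
Next, let $r(F)$ be the radius of the smallest ball containing $\{C^d_a:a\in F\}$. Call $F$ \emph{$\eps$-spread} if no $z\in\R^L$ satisfies $\rho(z,x)\le\eps$ for all $(x,\theta)\in F$. Set
\[
E_d(\eps)=\inf\Big\{\frac{r(F)^2}{2\,d!}:F\text{ confusable and $\eps$-spread}\Big\}.
\]
This is a nondecreasing function with values in $[0,\infty]$.

\begin{thm}\label{thm:main}
Fix a noise class, a regime and $d\ge1$. Let $\sigma=\sigma_N\to\infty$ and $\tau=\tau_N\to\infty$ with $\tau=O(\sigma)$, and put
\[
\lambda_N=N/\sigma^{2d}.
\]
Call an interference of the given regime \emph{admissible} if $\E\|W\|^{2d}\le\tau^{2d}$. Call an estimator \emph{consistent at $a$} if $\rho(\widehat X,x)\to0$ in probability, uniformly over admissible interferences.

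\smallskip\noindent
(a) If $\lambda_N\to\infty$, a single estimator is consistent at every $a\in\A$ with $d_V(a)\le d$. If $\lambda_N\not\to\infty$ and $d_V(a)\ge d$, there is $\tilde a\in\A$ such that no estimator is consistent at both $a$ and $\tilde a$.

\smallskip
Suppose further that $\A$ is compact and $\tau=o(\sigma)$. The suprema below run over $\A$ and the admissible interferences.

\smallskip\noindent
(b) If $\lambda_N\to\lambda\in(0,\infty)$, then
\[
\inf_{\widehat X}\sup\MSE\longrightarrow R_d(\lambda).
\]
(c) If $\lambda_N\to\infty$, then at every continuity point $\eps>0$ of $E_d$,
\[
-\frac1{\lambda_N}\log\,\inf_{\widehat X}\sup\PP\big(\rho(\widehat X,x)>\eps\big)\longrightarrow E_d(\eps).
\]
\end{thm}

Thus the sample complexity is $\omega(\sigma^{2d_V(a)})$, and no power of $\sigma$ suffices if $d_V(a)=\infty$. The threshold is the same whether $\tau$ diverges arbitrarily slowly or is comparable to $\sigma$. For $\tau$ comparable to $\sigma$ we do not determine the constants.

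If $\A$ is compact and its largest cutoff is $d$, then $0<E_d(\eps)<\infty$ for small $\eps$. Part (c) then says that confidence $1-\delta$ costs
\[
N=(1+o(1))\,\frac{\sigma^{2d}\log(1/\delta)}{E_d(\eps)}
\]
samples as $\sigma\to\infty$ and $\delta\to0$. For known Gaussian noise, this gives the constant in the fixed-accuracy bounds of \cite{BBE2}, and it allows $\theta$ to range over an infinite-dimensional set.

\subsection{Finitely many orbits and the MLE}
Write $D_{a,\tilde a}=\|C^d_{\tilde a}-C^d_a\|^2/d!$ and
\[
D(\eps)=\inf\{D_{a,\tilde a}:a,\tilde a\in\A,\ d_{a,\tilde a}\ge d,\ \rho(\tilde x,x)\ge\eps\}.
\]

\begin{cor}\label{cor:finite}
In the setting of Theorem~\ref{thm:main}(c), suppose that the signals of $\A$ lie in finitely many orbits, with least distance $\rho_0>0$, and that the largest cutoff is $d$. Then
\[
\inf_{\widehat X}\sup\MSE=\exp\big(-\lambda_N(D(\rho_0)/8+o(1))\big).
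\]
\end{cor}
\begin{proof}
For $\eps<\rho_0/2$, a set is $\eps$-spread exactly when it meets two orbits. The infimum defining $E_d(\eps)$ can therefore be taken over pairs, and equals $D(\rho_0)/8$. The MSE is at least $\eps^2$ times the error probability. After rounding the estimator to the nearest orbit, it is at most a constant times that probability.
\end{proof}

\begin{prop}\label{prop:mle}
Let $\A$ be compact, $\sigma\to\infty$ and $\lambda_N\to\infty$. In the fixed or varying regime, suppose that $W$ takes values in a fixed ball. Let $\widehat X$ be the signal of any maximizer of the likelihood over $\A$ and all such interferences. Then for every $\eps>0$,
\[
\liminf_{N\to\infty}-\frac1{\lambda_N}\log\sup\PP\big(\rho(\widehat X,x)\ge\eps\big)\ge\frac{D(\eps)}8,
\]
where the supremum is over the same set.
\end{prop}

Take $\W=\{\delta_0\}$. Up to an error term, the lower bound of \cite{APS} is $\rho(\tilde x,x)^2/(e^{\lambda_ND_{a,\tilde a}}-1)$, and it was conjectured there that the MLE achieves it. Corollary~\ref{cor:finite} shows that for $\A=\{a,\tilde a\}$ no estimator achieves this exponent at both points. By Proposition~\ref{prop:mle}, the MLE does achieve the minimax exponent, which is eight times smaller.

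\subsection{Prior Knowledge}
Knowledge about the signal or $\theta$ enters through $\A$, and knowledge about the noise through $\W$. The table lists forms that span $V$ for three classes.

\begin{center}\footnotesize
\begin{tabular}{p{1.75cm}|p{1.35cm}|p{1.95cm}|p{1.85cm}}
$\W$ & fixed & varying & dependent\\\hline
$\N(0,s^2I)$, $s\ge0$ & $\|t\|^2$ & $\|t\|^{2k}$, $k\ge1$ & multiples of $\|t\|^2$\\\hline
centered Gaussian laws & quadratic forms & forms of even positive degree & forms of degree at least $2$\\\hline
centered, independent entries & $t_i^n$, $n\ge2$ & nonconstant monomials with no exponent $1$ & monomials divisible by some $t_i^2$
\end{tabular}
\end{center}

In the dependent regime, the last class covers shot noise and unbiased random rounding applied entry by entry, with unknown gains and step sizes.

If $\W$ contains $\N(0,I)$, then $\Pi_n\kappa_n(Z)=0$ for all $n$. The estimator of part (a) then uses $\sigma$ only as an upper bound on the noise level. Its proof of consistency is unchanged if the Gaussian term is removed from \eqref{eq:model}, so that all of the noise is unknown.

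\subsection{Examples}

\noindent\emph{1)} As in the second example of \cite{APS}, let $\Theta$ swap the two entries of $x\in\R^2$, let $P$ keep the first, and let $\theta$ be known to be uniform. With $h=(x_1-x_2)/2$, the first four cumulants are
\[
(x_1+x_2)/2,\quad h^2,\quad 0,\quad -2h^4,
\]
and all later odd cumulants vanish. Known noise gives the threshold $\sigma^4$. A fixed unknown variance (first row of the table) raises it to $\sigma^8$, in agreement with the $N^{-1/8}$ rate known for this mixture \cite{Dwivedi}. If the variance varies, the cutoff is infinite.

\smallskip\noindent\emph{2)} Let $\Theta$ consist of the planar rotations by multiples of $2\pi/m$, with $m\ge5$, and let $P=I$. Suppose we know that $\theta$ is uniform and that $x=(r,0)$ with $r\ge0$. The cumulants of order less than $m$ are those of the uniform law on a circle, so they are radial. In particular
\[
\kappa_2=\tfrac12r^2\|t\|^2,\qquad \kappa_4=-\tfrac38r^4\|t\|^4.
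\]
The form $\kappa_m$ is a radial form plus $2^{1-m}r^m\operatorname{Re}(t_1+it_2)^m$, and for $r>0$ it is not a multiple of $\|t\|^2$. The cutoff is therefore $2$ for a known variance, $4$ for a fixed unknown one, and $m$ in the other two regimes.

\smallskip\noindent\emph{3)} Consider MRA, and let $\W$ consist of the centered laws with independent entries. The entries of $Gx$ have a deterministic sum, so for $n\ge2$ the contraction of $\kappa_n(Gx)$ with $(1,\dots,1)$ vanishes. No nonzero diagonal tensor has this property. Hence in the fixed regime $d_V(a)=\bar d$ for \emph{every} $x$ and $\theta$. The same holds in the varying regime when $\bar d\le3$, because the span and the algebra agree up to degree three.

Now take the dependent regime, with $\theta$ known to be uniform. Since $V$ is an ideal, cumulants and moments determine each other modulo $V$. The visible data up to order $n$ are thus the sums
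\[
\sum_{j}\prod_{i\in I}x_{i+j},\qquad I\subset\mathbb Z_L,\ |I|\le n.
\]
For $3\le L\le5$ every $I$ is a translate of $-I$. So $x$ and its reversal have the same sums, and the cutoff is infinite for almost every $x$.

For $L\ge7$ the cutoff is $3$ for almost every $x$. It is at least $3$, again because of the reversal. For the upper bound we use a sign argument of the kind used for dihedral MRA \cite{EK}. Multiplying known sums by $\sum_jx_j$, we obtain in turn $\sum_jx_j^2$, the sums $\sum_jx_jx_{j+l}(x_j+x_{j+l})$ for $l\ne0$, and $\sum_jx_j^3$. So we know every polynomial of degree at most three that is invariant under shifts and reversal. Write the Fourier coefficients as $\hat x_k=|\hat x_k|e^{i\phi_k}$. We then know $\hat x_0$, the moduli, and the cosines of
\begin{gather*}
\beta_k=\phi_1+\phi_k-\phi_{k+1},\\
\phi_2+\phi_k-\phi_{k+2}=\beta_k+\beta_{k+1}-\beta_1.
\end{gather*}
Let $h=\lfloor(L-1)/2\rfloor\ge3$. Since $\beta_{L-1-k}=\beta_k$, the angles $\beta_1,\dots,\beta_h$ determine the phases up to a shift of $x$. For almost every $x$, these angles and $\pi$ are rationally independent. A competitor has $\tilde\beta_k=\pm\beta_k$, and the second family of cosines, for $2\le k<h$, forces all signs to agree. The competitor is therefore a shift of $x$ or of its reversal. The set $I=\{0,1,3\}$, which is not a translate of $-I$, excludes the reversal.

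\smallskip\noindent\emph{4)} Consider MRA with $L\ge3$ and $\theta$ unknown, and let $\W$ consist of the centered shift-invariant laws. Put $U=Gx$, and suppose that $\E\hat U_k=\hat x_k\hat\theta_k\ne0$ for $k\ne0$. In all three regimes $V_1=0$ and $V_2$ consists of circulant matrices. Hence $\hat x_0$ and the ratios
\[
\E[\hat U_k\hat U_l]/\E\hat U_{k+l}=\hat x_k\hat x_l/\hat x_{k+l},\qquad k,l,k+l\ne0,
\]
are visible. A competitor with coefficients $r_k\hat x_k$ has $r_kr_l=r_{k+l}$ for these indices. This gives $r_k=r_1^k$ for $1\le k<L$, and the choice $k=l=L-1$ gives $r_1^L=1$. So the cutoff is at most $2$. For such $\theta$, the $\sigma^4$ rate of \cite{ABLPSS} survives unknown stationary noise.

\section{Proof Techniques}

Section~\ref{sec:hidden} shows that $V$ is exactly the part of the cumulants that the interference can change. Section~\ref{sec:lr} uses this to build hard instances and expands their likelihood ratios. Section~\ref{sec:est} estimates the visible cumulants. We combine these results in Section~\ref{sec:final} and treat the MLE in Section~\ref{sec:mle}. The passage to a Gaussian limit follows Le Cam's method \cite{LeCam}, and the change of measure in part (c) is standard in large deviation efficiency \cite{PS}.

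We write $U=PGx$, and $\varphi$ for the density of $Z$. The Hermite tensors $H_n$ are defined by
\begin{equation}\label{eq:hermite}
e^{\ip ty-\|t\|^2/2}=\sum_{n\ge0}\frac{\ip{H_n(y)}{t^{\otimes n}}}{n!}.
\end{equation}
Tensors of different orders are orthogonal in $L^2(\varphi)$, and for symmetric $T,T'$,
\begin{equation}\label{eq:orth}
\E[\ip T{H_n(Z)}\ip{T'}{H_n(Z)}]=n!\,\ip T{T'}.
\end{equation}
The notation $O(\gamma^\infty)$ means $O(\gamma^M)$ for every $M$.

\subsection{Cumulants that the noise can change}\label{sec:hidden}
In this subsection all series, and the space $V$, are taken modulo terms of degree greater than $d$. All linear spaces are then finite-dimensional, and $\exp$ and $\log$ are polynomial maps.

\begin{lem}\label{lem:inv}
For every admissible interference and $n\le d$,
\[
\Pi_n\kappa_n(Y)=C^n_a+\Pi_n\kappa_n(\sigma Z).
\]
\end{lem}
\begin{proof}
Cumulants of independent vectors add, which settles the fixed regime. In the other regimes $V$ is closed under products. Hence $\Phi_\nu\in1+V$ for $\nu\in\W$, and $\log(1+V)\subset V$.

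In the varying regime $W$ is independent of $(G,Z)$, and $\Phi_W=\E\Phi_{\nu_\omega}\in1+V$. In the dependent regime $V$ is an ideal and $\Phi_{U+\sigma Z}$ is invertible, so
\begin{align*}
\Phi_Y&=\E\big[e^{\ip t{U+\sigma Z}}\Phi_{\nu_\omega}\big]\\
&\in\Phi_{U+\sigma Z}+V=\Phi_{U+\sigma Z}\,(1+V).
\end{align*}
In both cases $\log\Phi_Y-\log\Phi_U-\log\Phi_{\sigma Z}\in V$.
\end{proof}

The converse is the main step of the lower bounds. One cannot subtract noise, so an element of $V$ need not be realized by any interference. It is enough to realize it as a difference.

\begin{lem}\label{lem:hide}
Let $a_1,\dots,a_m\in\A$. There are $s\ge0$ and random vectors $S_1,\dots,S_m$, with finite moments and not depending on $N$, such that:

(i) for $n\le d$, the tensor $\kappa_n(S_i)-C^n_{a_i}$ does not depend on $i$;

(ii) for large $N$, some admissible interference gives a measurement at $a_i$ the law of $S_i+\sqrt{\sigma^2-s^2}\,Z''$, where $Z''\sim\N(0,I)$ is independent of $S_i$.
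\end{lem}
\begin{proof}
A \emph{block} is a triple $(Z',\omega,W)$ in which $Z'\sim\N(0,s^2I)$ for some $s\ge0$, the state $\omega$ takes finitely many values, and $W$ has law $\nu_\omega\in\W$ given $(Z',\omega)$. According to the regime, $\omega$ is constant, independent of $Z'$, or unrestricted. The \emph{excess} of the block is $\log\Phi_{Z'+W}-\log\Phi_{Z'}$.

Dilations of blocks are blocks. So are sums of independent blocks, with the pair of states as the new state. Hence the set $\mathcal K$ of excesses is closed under addition and under $k(t)\mapsto k(ct)$ for $c\ge0$. Let $\mathcal T=\mathcal K-\mathcal K$, which is an additive group.

\emph{Step 1: $\mathcal T$ is a graded linear space.} Let $k\in\mathcal K$ have homogeneous parts $k_1,\dots,k_d$. The set
\[
\Big\{b\in\R^d:\sum_nb_nk_n\in\mathcal T\Big\}
\]
is a subgroup of $\R^d$. It contains $(c_1^n+\dots+c_d^n)_{n\le d}$ for all $c\in(0,\infty)^d$. The Jacobian of this map is a nonzero multiple of the Vandermonde determinant, so the subgroup has an interior point and equals $\R^d$. Thus $\mathcal T$ is the linear span of the homogeneous parts of excesses. In particular it is closed.

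\emph{Step 2: $\mathcal T$ contains $V$.} Each $\log\Phi_\nu$ is an excess, which proves this in the fixed regime.

For the other regimes let $\mathcal B=\operatorname{span}\{\Phi_\nu-1:\nu\in\W\}$. The identity
\begin{multline*}
(\Phi_\nu-1)(\Phi_{\nu'}-1)\\
=(\Phi_{\nu*\nu'}-1)-(\Phi_\nu-1)-(\Phi_{\nu'}-1)
\end{multline*}
shows that $\mathcal B$ is an algebra, so it contains $\log\Phi_\nu$. It is stable under dilations, hence graded. It therefore contains the algebra generated by the forms $\kappa_n(\nu)$.

Take $Z'\sim\N(0,I)$, a measurable $h:\R^K\to[0,1]$ and $\eta\in(0,1)$. Let the state select $\nu$ with conditional probability $\eta h(Z')$, and $\delta_0$ otherwise. The excess is
\begin{gather*}
\log\big(1+\eta\,g_h\,(\Phi_\nu-1)\big),\\
\text{where }g_h=\E\big[h(Z')e^{\ip t{Z'}-\|t\|^2/2}\big].
\end{gather*}
Dividing by $\eta$ and letting $\eta\to0$ gives $g_h(\Phi_\nu-1)\in\mathcal T$, provided that the regime allows this block.

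The varying regime allows $h=1$, for which $g_h=1$, and so $\mathcal B\subset\mathcal T$. The dependent regime allows every $h$. The series $g_h$ span all polynomials of degree at most $d$: otherwise, by \eqref{eq:hermite}, a nonzero combination of Hermite polynomials would be orthogonal to every $h$. So $\mathcal T$ contains the ideal generated by $\mathcal B$.

\emph{Step 3: construction.} Let $U_i$ have the law of $PGx$ under $a_i$, and put
\[
v_i=\sum_{n=1}^d\frac{C^n_{a_i}-\kappa_n(U_i)}{n!}\in V.
\]
Write $v_i=k_i^+-k_i^-$ with $k_i^\pm\in\mathcal K$. Choose a block $(Z_i',\omega_i,W_i)$, independent of the group element, with excess
\[
k_i^++\sum_{l\ne i}k_l^-=v_i+\sum_lk_l^-.
\]
Adding blocks with $W=0$ does not change the excess, so we may assume that all $Z'_i$ have the same covariance $s^2I$. Then $S_i=U_i+Z_i'+W_i$ satisfies (i).

For (ii), realize the Gaussian term of the channel as $\sigma Z=Z_i'+\sqrt{\sigma^2-s^2}\,Z''$. Given $(G,Z,\omega_i)$, the vector $W_i$ still has law $\nu_{\omega_i}$, and the state obeys the restriction of the regime. The law of $W_i$ is fixed and $\tau\to\infty$, so $W_i$ is admissible for large $N$.
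\end{proof}

\subsection{Likelihood ratios and cumulant tensors}\label{sec:lr}
Apply Lemma~\ref{lem:hide} to a confusable set $F=\{a_1,\dots,a_m\}$. Put $\gamma=(\sigma^2-s^2)^{-1/2}$, so that $N\gamma^{2d}/\lambda_N\to1$. Let $f_i$ be the density of the rescaled measurement $\gamma S_i+Z''$, and $p_i$ its density conditioned on $\gamma\|S_i\|\le1$. All moments of $S_i$ are finite, so
\begin{equation}\label{eq:trunc}
f_i\ge(1-O(\gamma^\infty))\,p_i.
\end{equation}

\begin{lem}\label{lem:lr}
Let $\ell_i=p_i/\varphi$ and $h_i=\ip{C^d_{a_i}-C^d_{a_1}}{H_d}/d!$. Then $e^{-\|y\|-1/2}\le\ell_i(y)\le e^{\|y\|}$, $\ell_i\to1$ pointwise, and
\[
|\ell_i(y)-\ell_1(y)-\gamma^dh_i(y)|\le C\gamma^{d+1}e^{2\|y\|}.
\]
\end{lem}
\begin{proof}
The function $\ell_i(y)$ is the conditional expectation of the left side of \eqref{eq:hermite} at $t=\gamma S_i$. This gives the two-sided bound. For $\|t\|\le1$, the Taylor remainder of \eqref{eq:hermite} after degree $d$ is at most $C\|t\|^{d+1}e^{2\|y\|}$. Conditioning changes each moment of $S_i$ by $O(\gamma^\infty)$. Hence
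\[
\ell_i(y)=\sum_{n=0}^d\frac{\gamma^n}{n!}\ip{\E S_i^{\otimes n}}{H_n(y)}+O(\gamma^{d+1}e^{2\|y\|}).
\]
The $S_i$ have the same cumulants below order $d$. So their moments agree below order $d$, and at order $d$ they differ as the $C^d_{a_i}$ do.
\end{proof}

It follows that $r_i=\gamma^{-d}(p_i/p_1-1)$ tends to $h_i$ pointwise and is bounded by $Ce^{3\|y\|}$. Under $p_1$ it has mean zero and bounded third absolute moment. By dominated convergence and \eqref{eq:orth},
\begin{equation}\label{eq:cov}
\int r_ir_l\,p_1\to\frac1{d!}\ip{C^d_{a_i}-C^d_{a_1}}{C^d_{a_l}-C^d_{a_1}}.
\end{equation}

\subsection{Estimating the visible cumulants}\label{sec:est}
Let $\xi=((Y/\sigma)^{\otimes n})_{1\le n\le d}$ and $\mu=\E\xi$. Let $\Gamma_n$ be the polynomial map that expresses the $n$-th cumulant in terms of the moments. Given an estimate $\hat\mu$, put
\[
\widehat C^n=\sigma^n\Pi_n\big(\Gamma_n(\hat\mu)-\kappa_n(Z)\big).
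\]
By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:err}
\widehat C^n-C^n_a=\sigma^n\Pi_n\big(\Gamma_n(\hat\mu)-\Gamma_n(\mu)\big).
\end{equation}
Only two moments of $\xi$ are controlled. To get exponential bounds we truncate it, as in robust mean estimation \cite{Catoni}.

\begin{lem}\label{lem:est}
The following hold for $n\le d$, uniformly over signals in a given ball, all $\theta$ and all admissible interferences.

(i) If $\hat\mu$ is the sample mean, then $\widehat C^n-C^n_a=O_{\PP}(\sigma^n/\sqrt N)$.

(ii) If also $\tau=o(\sigma)$, then $\sqrt{\lambda_N}(\widehat C^d-C^d_a)$ converges in law to $\sqrt{d!}\,\zeta$.

(iii) If $\tau=o(\sigma)$ and $\lambda_N\to\infty$, there is a choice of $\hat\mu$ such that, for every fixed $r>0$,
\[
\PP\big(\|\widehat C^n-C^n_a\|>r\sigma^{n-d}\big)\le e^{-\lambda_N(r^2/(2\,n!)-o(1))}.
\]
\end{lem}
\begin{proof}
Since $\tau=O(\sigma)$, the second moment of $\xi$ is bounded. Chebyshev's inequality and \eqref{eq:err} give (i).

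If $\tau=o(\sigma)$, then $Y/\sigma-Z\to0$ in $L^{2d}$. So $\xi-\xi^0\to0$ in $L^2$, uniformly, where $\xi^0=(Z^{\otimes n})_{n\le d}$. Let $\mu^0=\E\xi^0$, and let $A_n$ be the derivative of $\Gamma_n$ at $\mu^0$. Differentiating $\log((1-\eta)e^{\|t\|^2/2}+\eta e^{\ip tZ})$ at $\eta=0$ and using \eqref{eq:hermite} gives
\begin{equation}\label{eq:infl}
A_n(\xi^0-\mu^0)=H_n(Z).
\end{equation}
Convergence in $L^2$ implies the Lindeberg condition. The central limit theorem, the delta method and \eqref{eq:orth} now give (ii).

For (iii), let $u_N$ be the supremum of $\E[\|\xi\|^2;\|\xi\|>\sqrt\sigma]$, which tends to zero. Put $\eta_N=\max(\sqrt{u_N},\sigma^{-1/2})$ and
\[
\hat\mu=\frac1N\sum_j\xi_j\mathbf 1\{\|\xi_j\|\le\eta_N\sigma^d\}.
\]
The bias is at most $u_N/(\eta_N\sigma^d)=o(\sigma^{-d})$. The summands are $o(\sigma^d)$, and their covariance tends to that of $\xi^0$. Let $\chi$ be a fixed linear functional with $\operatorname{Var}\chi(\xi^0)\le v$, where $v>0$. Bernstein's inequality gives
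\begin{equation}\label{eq:bern}
\PP\big(\sigma^d\chi(\hat\mu-\mu)>r\big)\le e^{-\lambda_N(r^2/(2v)-o(1))}.
\end{equation}
Apply this first to the coordinates and their negatives. For a large constant $M$, it gives $\sigma^d\|\hat\mu-\mu\|\le M$ outside an event of probability $O(e^{-\lambda_Nr^2})$. When this bound holds, $\mu\to\mu^0$ implies
\[
\sigma^d\big(\Gamma_n(\hat\mu)-\Gamma_n(\mu)\big)=\sigma^dA_n(\hat\mu-\mu)+o(1).
\]
Now apply \eqref{eq:bern} to $\chi=\ip T{A_n\,\cdot\,}$, for $T$ in a finite net of the unit sphere of symmetric tensors. By \eqref{eq:infl} we can take $v=n!$. A union bound, with the mesh of the net arbitrarily small, proves (iii).
\end{proof}

\subsection{Final details of the proof of Theorem~\ref{thm:main}}\label{sec:final}

\emph{Part (a), sufficiency.} Use the sample mean. In a countable dense subset of $\A$, consider the points $\tilde a$ with
\[
\max_{n\le d}\|\widehat C^n-C^n_{\tilde a}\|<\lambda_N^{-1/4}.
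\]
Let $\hat a$ be the first of them whose signal has norm within $1$ of the infimum over these points, and output its signal. If there is no such point, output $0$.

By Lemma~\ref{lem:est}(i), the true parameter satisfies the constraint with probability tending to one. In that case $\|\widehat X\|\le\|x\|+1$ and $\|C^n_{\hat a}-C^n_a\|<2\lambda_N^{-1/4}$ for $n\le d$. The set $\{\tilde a\in\A:\|\tilde x\|\le\|x\|+1\}$ is compact, and the visible cumulants are continuous. So $d_V(a)\le d$ forces $\rho(\widehat X,x)\to0$.

\smallskip
\emph{Part (a), necessity.} Choose $\tilde a$ with $\rho(\tilde x,x)>0$ such that $\{a_1,a_2\}=\{a,\tilde a\}$ is confusable. Pass to a subsequence on which $\lambda_N$ is bounded. By \eqref{eq:trunc}, the product laws $f_i^N$ and $p_i^N$ are at total variation distance $o(1)$. By \eqref{eq:cov},
\[
1+\chi^2(p_2^N\|p_1^N)=(1+O(\gamma^{2d}))^N=O(1).
\]
If $\widehat X$ is consistent at $a$, the event $\rho(\widehat X,x)\ge\rho(\tilde x,x)/2$ has vanishing probability under $p_1^N$. By Cauchy--Schwarz the same holds under $p_2^N$, so $\widehat X$ is not consistent at $\tilde a$.

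\smallskip
From now on $\A$ is compact. Let $\mathbb B$ be a closed ball about the origin that contains its signals. Projecting an estimate onto $\mathbb B$ does not increase its error.

\smallskip
\emph{Part (b), lower bound.} Let $\pi$ be a prior on a confusable set $\{a_1,\dots,a_m\}$, and put $\Lambda_i=p_i^N/p_1^N$. By \eqref{eq:trunc}, the minimax MSE is at least
\[
(1-o(1))\,\E_{p_1^N}\Big[\min_{z\in\mathbb B}\sum_i\pi_i\Lambda_i\,\rho(z,x_i)^2\Big].
\]
Denote the rescaled measurements by $y_j$. Since $N\gamma^{3d}\to0$, the third moment bound on $r_i$ gives, under $p_1^N$,
\[
\log\Lambda_i=\gamma^d\sum_jr_i(y_j)-\frac{\gamma^{2d}}2\sum_jr_i(y_j)^2+o_{\PP}(1).
\]
By \eqref{eq:cov}, Lyapunov's theorem and the law of large numbers, these variables converge jointly in law to
\[
\sqrt{\lambda/d!}\,\ip{C^d_{a_i}-C^d_{a_1}}\zeta-\tfrac12\lambda D_{a_1,a_i}.
\]
These are the log-likelihood ratios of \eqref{eq:shift}. The minimum above is a nonnegative continuous function of $(\Lambda_i)$. By Fatou's lemma, the lower limit of its expectation is at least $B_\lambda(\pi)$.

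\smallskip
\emph{Part (b), upper bound.} Let $O_N$ be $(\widehat C^1,\dots,\widehat C^d)$, computed from the sample mean, plus independent Gaussian noise of variance $1/N$ in each coordinate. The added noise ensures that $O_N$ has a density.

We use the minimax theorem in the following form \cite{LeCam,Strasser}. For a dominated model, a compact metric action space and a bounded loss continuous in the action, the minimax risk of randomized rules is the supremum of the Bayes risks of finitely supported priors.

It therefore suffices to bound the Bayes risk, based on $O_N$, of any sequence of such priors on parameters and interferences. Along a subsequence, the law of $a$ converges weakly to some $\pi$. By Lemma~\ref{lem:est}, $(a,O_N)$ converges in law to $(a,O)$, where $a\sim\pi$ and
\[
O=\big(C^1_a,\dots,C^{d-1}_a,\ C^d_a+\sqrt{d!/\lambda}\,\zeta\big).
\]
The Bayes risk based on $O$ is the average of $B_\lambda(\pi')$ over the conditional laws $\pi'$ of $a$ given the first $d-1$ entries. If $\varphi_\lambda$ is the density of $\sqrt{d!/\lambda}\,\zeta$, then
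\[
B_\lambda(\pi')=\int\min_{z\in\mathbb B}\int\rho(z,x)^2\varphi_\lambda(o-C^d_a)\,\pi'(da)\,do.
\]
By compactness and dominated convergence, this is weakly continuous in $\pi'$. Almost every $\pi'$ is a weak limit of priors with confusable support, so $B_\lambda(\pi')\le R_d(\lambda)$.

Fix $\eta>0$. By the theorems of Lusin and Tietze, some continuous $\mathbb B$-valued rule $\psi$ has $\E\rho(\psi(O),x)^2\le R_d(\lambda)+\eta$. The average risk of $\psi(O_N)$ converges to that of $\psi(O)$. Letting $\eta\to0$ proves (b).

\smallskip
\emph{Part (c), converse.} Let $F=\{a_1,\dots,a_m\}$ be confusable and $\eps$-spread. Let $c$ be the center of the smallest ball containing the $C^d_{a_i}$, and put $e_F=r(F)^2/(2\,d!)$. Fix $\eta>0$. Approximating $\ip{c-C^d_{a_1}}{H_d}/d!$ in $L^2(\varphi)$, we find a bounded $\psi$ with $\int\psi\varphi=0$ and
\[
\tfrac12\|\psi-h_i\|^2_{L^2(\varphi)}<e_F+\eta\quad\text{for all }i.
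\]
For large $N$, $q=p_1(1+\gamma^d(\psi-\int\psi p_1))$ is a probability density. By Lemma~\ref{lem:lr}, $\gamma^{-d}(q/p_i-1)$ tends to $\psi-h_i$ and is bounded by $Ce^{3\|y\|}$.

Both $u\log u-u+1$ and $u\log^2u$ lie between $0$ and $(u-1)^2$, and the first is asymptotic to $(u-1)^2/2$ at $u=1$. Apply dominated convergence with $u=q/p_i$. Under $q^N$, the variable $\log(q^N/p_i^N)$ then has mean at most $\lambda_N(e_F+\eta)$ for large $N$, and variance $O(\lambda_N)$. So it is at most $\lambda_N(e_F+2\eta)$ with probability tending to one.

For any estimator, the events $\mathcal E_i=\{\rho(\widehat X,x_i)>\eps\}$ cover the sample space, because $F$ is $\eps$-spread. One of them has $q^N(\mathcal E_i)\ge1/m$. For that index,
\[
p_i^N(\mathcal E_i)\ge(1/m-o(1))\,e^{-\lambda_N(e_F+2\eta)}.
\]
By \eqref{eq:trunc}, $f_i^N(\mathcal E_i)\ge e^{-o(\lambda_N)}p_i^N(\mathcal E_i)$. Letting $\eta\to0$ and optimizing over $F$, the upper limit in (c) is at most $E_d(\eps)$.

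\smallskip
\emph{Part (c), achievability.} We may assume $E_d(\eps)>0$. Take $\eps'<\eps$ and $r>0$ with $r^2/(2\,d!)<E_d(\eps')$. For $c=(c^1,\dots,c^d)$ and $\delta\ge0$, let $\A_\delta(c)$ be the set of $a\in\A$ with
\[
\|C^n_a-c^n\|\le\delta\ \ (n<d),\qquad\|C^d_a-c^d\|\le r.
\]
We claim that for some $\delta>0$ and every $c$, there is $z\in\mathbb Q^L$ with $\rho(z,x)<\eps$ throughout $\A_\delta(c)$.

Suppose instead that this fails for $c_k$ and $\delta_k\to0$. The sets $\A_{\delta_k}(c_k)$ are nonempty, so we may assume $c_k\to c$. Every nonempty finite subset $F$ of $\A_0(c)$ is confusable with $r(F)\le r$, and hence is not $\eps'$-spread. By the finite intersection property, some point is within $\eps'$ of all signals of $\A_0(c)$. A nearby rational point $z$ then has $\rho(z,x)<\eps$ on $\A_0(c)$. Pick $a_k\in\A_{\delta_k}(c_k)$ with $\rho(z,x_k)\ge\eps$. Any limit point of $a_k$ lies in $\A_0(c)$, which is a contradiction.

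Take $\widehat C$ from Lemma~\ref{lem:est}(iii), and output the first $z\in\mathbb Q^L$ that works for $c=\widehat C$. An error requires $a\notin\A_\delta(\widehat C)$. The constraint of order $d$ fails with probability at most $e^{-\lambda_N(r^2/(2\,d!)-o(1))}$. Those of order $n<d$ fail with probability $e^{-\omega(\lambda_N)}$, since $\delta\sigma^{d-n}\to\infty$. So the lower limit in (c) is at least $\sup_{\eps'<\eps}E_d(\eps')=E_d(\eps)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mle}}\label{sec:mle}
Here $\gamma=1/\sigma$. The vector $S=U+W$ is bounded and independent of $Z$. Let $\ell\varphi$ be the density of $y_j=\gamma Y_j$, and define $\tilde S$ and $\tilde\ell$ likewise for a competitor. All estimates below are uniform in the truth and the competitor. Put
\[
w=\sum_{n=1}^{2d}\frac{\gamma^n}{n!}\ip{\Delta_n}{H_n},\qquad\Delta_n=\E\tilde S^{\otimes n}-\E S^{\otimes n}.
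\]
It lies in the finite-dimensional space $\mathcal H\subset L^2(\varphi)$ of centered polynomials of degree at most $2d$, and $\|w\|^2=\sum_n\gamma^{2n}\|\Delta_n\|^2/n!$.

We may assume $D(\eps)>0$. Fix $0<k<D(\eps)$. For large $N$, every competitor with $\rho(\tilde x,x)\ge\eps$ has $\|w\|^2\ge k\gamma^{2d}$. Otherwise, along a subsequence, $\Delta_n\to0$ for $n<d$ and $\|\Delta_d\|^2\le k\,d!$. The cumulants of $\tilde S$ and $S$ then differ by $o(1)$ below order $d$, and by $\Delta_d+o(1)$ at order $d$. Apply $\Pi_n$, use Lemma~\ref{lem:inv} and pass to a limit in $\A\times\A$. This gives $D(\eps)\le k$, a contradiction.

Let $\Omega=\{\|y\|\le\log\sigma\}$, so that $\int_{\Omega^c}e^{C\|y\|}\varphi=O(\gamma^\infty)$ for every $C$. On $\Omega$, Taylor's theorem gives $\ell=1+o(1)$, $w=o(1)$ and $\tilde\ell-\ell=w+o(\gamma^{2d+1/2})$. Everywhere, $\tilde\ell/\ell\le e^{2\|y\|+1}$. Define
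\[
g_u=\mathbf 1_\Omega\,u/\ell,\qquad b=\gamma^{2d+1/2}+\mathbf 1_{\Omega^c}(2\|y\|+1).
\]
The log-likelihood ratio of the competitor is then at most
\[
J(w)=\sum_j\big[\log(1+g_w)+b\big](y_j).
\]
The function $J$ is concave on its domain in $\mathcal H$, and $J(0)\ge0$. So if the MLE errs by at least $\eps$, then $J(\gamma^du)\ge0$ for some $u$ on the fixed sphere $\|u\|^2=k$.

Cover this sphere by finitely many polytopes of diameter at most $\delta\le1$, each containing a point $u_0$ of the sphere. On each polytope, bound $u\mapsto J(\gamma^du)$ by its tangent plane at $u_0$, which is largest at a vertex $u_0+v$. An error thus implies $\sum_j\psi(y_j)\ge0$ for one of finitely many functions
\[
\psi=\log(1+\gamma^dg_{u_0})+\frac{\gamma^dg_v}{1+\gamma^dg_{u_0}}+b,\qquad\|v\|\le\delta.
\]
Their number does not depend on $N$.

For fixed $u\in\mathcal H$, under the true law, $\E g_u=\int_\Omega u\varphi=O(\gamma^\infty)$ and $\E g_u^2\to\|u\|^2$. Also $\gamma^d\|g_u\|_\infty\to0$. A second order expansion gives
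\begin{align*}
\E e^{\psi/2}&\le1-\tfrac18\gamma^{2d}\,\E g_{u_0}^2\\
&\qquad+C\gamma^{2d}\,\E\big[|g_{u_0}g_v|+g_v^2\big]+o(\gamma^{2d})\\
&\le1-\gamma^{2d}\big(k/8-C(\sqrt k+1)\delta-o(1)\big),
\end{align*}
with $C$ an absolute constant. By Markov's inequality and a union bound, the error exponent is at least $k/8-C(\sqrt k+1)\delta$. Let $\delta\to0$ and then $k\uparrow D(\eps)$. \hfill$\square$

\end{document}
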